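# Minimax-Optimal Population-Based Training in High-Dimensional Mixed Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Population-based training (PBT) tunes categorical and continuous hyperparameters while the objective changes. The regret bound of Wan et al. (2022) for this task grows like $\sqrt\eta$, where the number $\eta$ of categorical configurations is exponential in the number $d_h$ of categorical variables. It also does not improve with the population size $B$. We determine the minimax value of the same regret for every $B\ge2$, every Matérn smoothness $\nu$ and every amount of drift in RKHS norm, up to factors polylogarithmic in $\eta$, $B$ and the horizon. This has two consequences. First, with $d$ continuous variables, the exponential $\eta$ is replaced by the stretched exponential $\exp(\Theta(d_h^{2\nu/(2\nu+d)}))$, and we find the best constant in the exponent. Second, the gain from a larger population changes form at $\nu=d$ and at $\nu=d+6$. One algorithm attains all these rates without knowing the horizon or the drift.

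## 1 Introduction

PBT (Jaderberg et al., 2017) trains $B$ agents in parallel and revises their hyperparameters during the run. Parker-Holder et al. (2020) modelled this as optimizing a time-varying function, with each round charged the regret of its best agent. Wan et al. (2022) proposed Bayesian Generational PBT (BG-PBT) to carry the approach to high-dimensional mixed spaces.

Their Theorem 3.1 bounds the regret $R_{IB}$ after $I$ restarts. With their information gain estimate (Theorem C.1) inserted, the bound is, up to logarithms,

$$
I\sqrt{\eta\gamma_x/\tilde N+\tilde N^2\omega}\;\gtrsim\;\sqrt{\eta\gamma_xI}+I\big(\eta\gamma_x\sqrt\omega\big)^{1/3}. \tag{1}
$$

Here $\gamma_x$ is the information gain of the continuous kernel after $I$ points, $\omega$ is the forgetting rate, and $\tilde N\le I$ is a free block length. The bound has two weaknesses. It is vacuous until $I$ exceeds $\eta\ge2^{d_h}$, and the population size has cancelled out of it.

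We replace (1) by an optimal bound. The main contributions are:

1. We prove matching upper and lower bounds on $R_{IB}$, jointly in the horizon, population size, drift and categorical space (Theorems 3.1 and 3.2).
2. We show that $\eta$ can be replaced by an explicit stretched exponential in $d_h$, and that this is optimal. A fixed accuracy needs only quasi-polynomially many restarts (Corollary 4.1).
3. We find the optimal power of $B$ in every regime (Corollary 4.2). For $\nu>d$, a population achieves more than a $B$-fold increase in data would explain.

The upper bound uses a new rule for choosing restart points. It holds for all horizons at once, even if the objective reacts to the learner's past choices.

## 2 Preliminaries

**Mixed Search Space.** Let $\mathcal Z=\mathcal H\times\mathcal X$, where $\mathcal H=\prod_{j=1}^{d_h}\mathbb Z_{n_j}$, $\mathcal X=[0,1]^d$, $d,d_h\ge1$ and $n_j\ge2$. Put $\eta=\prod_jn_j$. We use the spatial kernel of BG-PBT,

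$$
k=\tfrac12(k_x+k_h+k_xk_h),\qquad k_h(h,h')=\prod_j\rho_j^{\mathbf 1[h_j\ne h'_j]},\qquad \rho_j=e^{-\ell_j/d_h}.
$$

Here $k_x$ is a unit-variance Matérn kernel of smoothness $\nu>0$. The kernel $k_h$ is the exponentiated overlap kernel scaled to unit variance, with $0<\ell_-\le\ell_j\le\ell_+$.

Constants $c,C>0$ depend only on $d$, $k_x$, $\ell_\pm$ and the noise level $\sigma>0$. In particular, they do not depend on $d_h$ or the $n_j$.

**Categorical Spectrum.** Expand $k_h$ in the characters of the group $\mathcal H$:

$$
k_h(h,h')=\sum_{m=1}^\eta\mu_m\chi_m(h)\overline{\chi_m(h')},\qquad \mu_1\ge\dots\ge\mu_\eta>0,\qquad \sum_m\mu_m=1.
$$

In coordinate $j$, each nontrivial character has weight $\beta_j=(1-\rho_j)/n_j$ and the trivial character has weight $1-(n_j-1)\beta_j$. Weights multiply across coordinates. Hence, for $0<s<1$,

$$
\eta_s:=\sum_m\mu_m^s=\prod_j\Big[\big(1-(n_j-1)\beta_j\big)^s+(n_j-1)\beta_j^s\Big].
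$$

Hölder's inequality gives $\eta_s\le\eta^{1-s}$. If $n_j=n$ and $\ell_j=\ell$ are fixed and $d_h\to\infty$, then $\beta_j\sim\ell/(nd_h)$, so

$$
\log\eta_s=(1+o(1))\,(n-1)(\ell/n)^s\,d_h^{1-s}. \tag{2}
$$

**Problem Setup.** In round $i$, the environment fixes $f_i$ with $\|f_i\|_k\le1$, possibly depending on earlier rounds. The learner then chooses $z_{i,1},\dots,z_{i,B}$ and observes $y_{i,b}=f_i(z_{i,b})+\xi_{i,b}$. The noise satisfies $|\xi_{i,b}|\le\sigma$. It has mean zero given the past, $f_i$, the current points and $\xi_{i,1},\dots,\xi_{i,b-1}$. Regret and drift are

$$
R_{IB}=\sum_{i=1}^I\Big(\max_{\mathcal Z}f_i-\max_{b\le B}f_i(z_{i,b})\Big),\qquad V_I=\sum_{i=1}^{I-1}\|f_{i+1}-f_i\|_k .
$$

**Relation to BG-PBT.** A round corresponds to a restart, and the $z_{i,b}$ to restart centers. The proof of Wan et al. uses an RKHS function that agrees with the objective at its maximum and at the chosen centers. We take that function as $f_i$. A subsequent local search that improves on the centers can only reduce the regret.

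Their theorem states no drift condition, although Theorem 3.2 below shows that one is needed. Their temporal kernel comes from the recursion $f_{i+1}=\sqrt{1-\omega}f_i+\sqrt\omega\,g_{i+1}$. With $\|g_{i+1}\|_k\le1$ this gives $V_I\le2\sqrt\omega\,I$, which is how we interpret $\omega$ in comparisons.

## 3 Multiscale Hedged Population-Based Training (MH-PBT)

MH-PBT has two components. Half of the agents collect data, from which each scale of the objective is estimated with its own memory (§3.1). The others cover the places where the maximizer may lie (§3.2). Put $\Lambda_i=\log(e\eta Bi/\zeta)$, and let $K_1$ and then $K_2$ be sufficiently large constants.

> **Algorithm 1: MH-PBT.** In round $i=1,2,\dots$:
>
> 1. Compute the estimate $\hat f_i$ of §3.1.
> 2. Draw the points of agents $1,\dots,B_0=\lfloor B/2\rfloor$ independently and uniformly from $\mathcal Z$.
> 3. Assign one agent to each hedge point of §3.2.
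> 4. Assign the remaining agents, of which there is at least one, to a maximizer of $\hat f_i$.

### 3.1 Forgetting at Scale-Dependent Rates

To a categorical rank $m\le\eta$ and an integer resolution $L\ge1$ we attach a dimension and an amplitude:

$$
M=mL^d,\qquad a=\sqrt{m\mu_m}\,L^{-\nu}\le1. \tag{3}
$$

A *block* is a pair of integers $(r,l)$ with $0\le r\le\log_2\eta$ and $l\ge0$. It has $m=2^r$ and $L=2^l$. Appendix B constructs integral operators $T_{r,l}$ with $f=\sum_{r,l}T_{r,l}f$. We measure a block in the norm

$$
\|F\|_{(l)}=\max_{|\alpha|\le2}2^{-l|\alpha|}\|\partial_x^\alpha F\|_\infty .
$$

A unit of drift changes a block by at most $Ca$ in this norm, so blocks of small amplitude can use older data.

In round $i$, call a window $w\le i-1$ *admissible* for a block if $w$ is a power of two and $\sqrt{M\Lambda_i/(wB)}\le a$. Define

$$
\hat F^w=\frac1{wB_0}\sum_{j=i-w}^{i-1}\sum_{b\le B_0}y_{j,b}\,T_{r,l}(\cdot,z_{j,b}),\qquad \theta_w=K_1\sqrt{\frac{M\Lambda_i}{wB}}.
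$$

Following Lepski (1990), select the largest admissible $w$ such that $\|\hat F^w-\hat F^{w'}\|_{(l)}\le4\theta_{w'}$ for all admissible $w'\le w$. The block estimate is this $\hat F^w$, or zero if no window is admissible. Let $\hat f_i$ be the sum of the block estimates. The sum is finite, because admissibility forces $M\le iB$.

### 3.2 Hedging with Soft Trust Regions

Let $\mathcal K_i=\{2^j:j\in\mathbb Z,\ |j|\le K_2\Lambda_i\}$. Let $N_i\ge0$ be the largest integer with

$$
\eta\,|\mathcal K_i|\,N_i^d\le\lceil B/2\rceil-1.
$$

If $N_i=0$, there are no hedge points. Otherwise divide $[-\frac12,\frac32]^d$ into $N_i^d$ equal cubes and call their centers *anchors*. For each $h\in\mathcal H$, $\kappa\in\mathcal K_i$ and anchor $p$, the hedge point is $(h,x)$ with

$$
x\in\arg\max_{x'\in\mathcal X}\big\{\hat f_i(h,x')-\kappa|x'-p|^2\big\}. \tag{4}
$$

**Theoretical Properties.** With $M$ and $a$ as in (3), define

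$$
E(m,L)=\min\Big\{Ia,\ \ a(1+V)+\sqrt{\frac{IM}B}+\Big(\frac{I^2VaM}B\Big)^{1/3}\Big\},
$$

$$
G(L)=\min\Big\{1,\Big(\frac{\eta L^d}B\Big)^{2/d}\Big\},\qquad \Psi(I,B,V)=\max_{m\le\eta,\ L\ge1}E(m,L)\,G(L).
$$

The quantity $E$ is the cumulative error in tracking one block, and $G$ is the fraction of that error left after hedging. Proofs are in Appendix C.

**Theorem 3.1.** *Let $B\ge2$ and $\zeta\in(0,1)$. MH-PBT satisfies*

$$
\Pr\Big\{R_{IB}\le C\Lambda_I^{5/2+2/d}\,\Psi(I,B,V_I)\quad\forall I\ge1\Big\}\ge1-\zeta .
$$

**Theorem 3.2.** *For all $I,B\ge1$, all $V\ge0$ and every algorithm, there is an instance with a deterministic sequence $(f_i)$ and $V_I\le V$ on which*

$$
\mathbb E R_{IB}\ge c\,d_h^{-3/2}\,\Psi(I,B,V).
$$

We have $d_h\le\log_2\eta$, $R_{IB}\le CI$ and $\Psi\ge cB^{-2}$. Taking $\zeta=1/(IB^2)$ therefore shows that, for $B\ge2$, the minimax expected regret is $\Psi$ up to a power of $\log(\eta BI)$.

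## 4 Explicit Rates

**Many Categorical Variables.** Put $u=d/(2\nu+d)$, $v=\max\{u,1/3\}$ and $D=\sum_jn_j$.

**Corollary 4.1.** *Let*

$$
\Phi=1+V+I\sqrt{\eta_u}\,\Big(\frac1{BI}\Big)^{(1-u)/2}+I\sqrt{\eta_v}\,\Big(\frac V{BI}\Big)^{(1-v)/2}.
$$

*(a) Always $\Psi\le\Phi$.*

*(b) If $B\le\eta$, $V\le I$ and $BI\mu_\eta\ge1+V$, then $\Psi\ge c\,\Phi/\sqrt{\log(e\eta)}$.*

*(c) For each integer $q\ge1$, $\Psi\le I\sqrt{2\ell_+^q/q!}+\Phi_q$, where $\Phi_q$ is $\Phi$ with $\eta_u$ and $\eta_v$ replaced by $2D^q$.*

By (2), the logarithms of the two coefficients in $\Phi$ have orders $d_h^{1-u}$ and $d_h^{1-v}$. Part (b) and Theorem 3.2 show that neither coefficient can be reduced by more than polylogarithmic factors. Thus the leading constant in (2) is also optimal.

In (c), take $q$ to be a large multiple of $\log(D/\epsilon)$. For bounded $V$, $B$ and $1/\zeta$, the average regret is then at most $\epsilon$ after $D^{O(\log(D/\epsilon))}$ restarts.

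**Comparison Against BG-PBT.** Insert the usual Matérn estimate $\gamma_x=\tilde O(I^u)$ in (1), and $V=2\sqrt\omega I$ in $\Phi$. Up to logarithms, the two bounds are:

| | Stationary term | Drift term |
|---|---|---|
| Wan et al. (2022) | $\sqrt{\eta I^{1+u}}$ | $I(\eta I^u\sqrt\omega)^{1/3}$ |
| Theorem 3.1 | $1+\sqrt{\eta_uI^{1+u}/B^{1-u}}$ | $I\sqrt{\eta_v}(\sqrt\omega/B)^{(1-v)/2}+I\sqrt\omega$ |

For example, take the Matérn-5/2 kernel, nine continuous variables and bounded $n_j$. The categorical factor falls from $\exp(\Theta(d_h))$ to $\exp(\Theta(d_h^{5/14}))$.

**Large Populations.** Hedging begins to matter when $B>\eta$.

**Corollary 4.2.** *Fix $\mathcal H$ and $k_h$, and let constants depend on them. Let $1\le V\le I$ and $\delta=V/I$. If $B\le\delta^{-d/(2\nu)}$, then*

$$
\frac\Psi I\asymp
\begin{cases}
(\delta/B)^{\nu/(2\nu+d)},&\nu\le d,\\
\delta^{1/3}B^{-\nu/(3d)},&d\le\nu\le d+6,\\
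\delta^{1/3}B^{-1/3-2/d},&\nu\ge d+6.
\end{cases}
$$

*If $B\ge\delta^{-d/(2\nu)}$, then*

$$
\frac\Psi I\asymp
\begin{cases}
B^{-\nu/d},&\nu\le2,\\
B^{-2/d}\big[\delta+(\delta/B)^{(\nu-2)/(2\nu+d)}\big],&2\le\nu\le d+6,\\
B^{-2/d}\big[\delta+(\delta/B)^{1/3}\big],&\nu\ge d+6.
\end{cases}
$$

## 5 Related Work

**Population-Based and Parallel Optimization.** The analysis of BG-PBT combines that of Parker-Holder et al. (2020) with the mixed-kernel information gain bound of Wan et al. (2021), which is the source of $\eta$. Parker-Holder et al. (2021) choose categories with a separate bandit. Reserving part of a batch for pure exploration goes back to Contal et al. (2013). Takeno and Iwazaki (2026) give a recent analysis of parallel optimization of a fixed objective.

**Time-Varying Kernel Bandits.** For one agent and a continuous domain, Zhou and Shroff (2021) studied drift in RKHS norm. Under the weaker sup-norm drift condition, Hong et al. (2023) proved $\tilde O(\gamma_x^{1/3}V^{1/3}I^{2/3})$. Iwazaki and Takeno (2025) proved $\tilde O(I\delta^{\nu/(3\nu+d)})$ for known $V$.

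Our exponent $(1-v)/2$ on $\delta$ is strictly larger than theirs for all $\nu$ and $d$. It agrees with the single-agent lower bound of Cai and Scarlett (2025) for RKHS drift. We do not address their single-agent question, because $R_{IB}$ does not charge the exploring agents. Bogunovic et al. (2016) and Mandl and Kekkonen (2026) study a Bayesian model whose sample paths lie outside the RKHS, so their rates are not directly comparable.

**Proof Techniques.** The stationary exponent of $I$ is classical (Valko et al., 2013; Scarlett et al., 2017). Our lower bound builds on the hidden bumps of the latter paper and the epochs of Besbes et al. (2014) and Cai and Scarlett (2025). Eigenvalue power sums such as $\eta_s$ are standard for tensor-product problems (Novak and Woźniakowski, 2008). The hedge (4) adapts the polytope approximations of Dudley (1974) and Bronshtein and Ivanov (1975) to a nonconcave estimate.

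## 6 Conclusion & Discussion

Up to logarithmic factors, $\Psi$ is the best possible guarantee for the best-agent regret with the BG-PBT kernel. Its dependence on the number of categorical variables is subexponential, and it improves polynomially with the population size.

**Limitations & Future Work.** The upper bound requires $B\ge2$ and concerns MH-PBT, not the original restart rule. It does not control the average regret of all agents. It counts evaluations and assumes that the maximizations in Algorithm 1 are exact. The lower bound allows $B$ evaluations per round and does not cover additional evaluations made during local search. Architecture search and distillation remain outside the theory.

# Supplementary Material

## A Primer on the Mixed RKHS

We use three standard facts (Aronszajn, 1950; Wendland, 2005, Chapter 10).

- If $ck'\preceq k\preceq Ck'$ in the positive semidefinite order, the two RKHS norms are equivalent, with constants determined by $c$ and $C$.
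- The RKHS of a product of kernels on separate variables is the Hilbert tensor product of their RKHSs.
- The quantity $\|g\|_{k_x}^2$ is comparable to the least value of $\int|\hat g(\xi)|^2(1+|\xi|)^{2\nu+d}d\xi$ over extensions of $g$ to $\mathbb R^d$.

The weight $\mu_1$ belongs to the trivial character and equals the average of $k_h$. Hence $\mu_1\ge e^{-\ell_+}$ and $1\preceq e^{\ell_+}k_h$. Constants on $\mathcal X$ have finite $k_x$-norm, so $1\preceq Ck_x$. The Schur product theorem now gives $\frac12k_hk_x\preceq k\preceq Ck_hk_x$. Writing $f(h,x)=\sum_m\chi_m(h)g_m(x)$ and using complexified norms, we obtain

$$
\|f\|_k^2\asymp\sum_m\|g_m\|_{k_x}^2/\mu_m. \tag{5}
$$

**Lemma A.1.** *For every $g$ in the RKHS of $k_x$, every $x\in\mathcal X$ and every $l\ge0$, some polynomial of degree at most $\lfloor\nu\rfloor$ differs from $g$ by at most $C2^{-l\nu}\|g\|_{k_x}$ on $\{x'\in\mathcal X:|x'-x|_\infty\le4\cdot2^{-l}\}$.*

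*Proof.* Extend $g$ and split its Fourier transform at $|\xi|=2^l$. By Cauchy–Schwarz, the high-frequency part is uniformly at most $C2^{-l\nu}\|g\|_{k_x}$. Likewise, the derivatives of order $q=\lfloor\nu\rfloor+1>\nu$ of the low-frequency part are at most $C2^{l(q-\nu)}\|g\|_{k_x}$. Take the Taylor polynomial of the low-frequency part at $x$. ∎

## B Details on the Block Decomposition

Integrals over $\mathcal H$, $\mathcal X$ and $\mathcal Z$ use uniform probability measures.

**Categorical Blocks.** Let

$$
\Pi_r(h,h')=\operatorname{Re}\sum_{2^r\le m<2^{r+1},\ m\le\eta}\chi_m(h)\overline{\chi_m(h')}.
$$

The corresponding operators sum to the identity. We have $|\Pi_r|\le2^r$, and orthonormality gives $\int\Pi_r(h,h')^2dh'\le2^r$.

**Continuous Blocks.** Fix a smooth nonnegative function equal to $1$ on $[0,1]^d$ and supported in $[-1,2]^d$. Rescale it to each dyadic cube $J\subseteq\mathcal X$ of side $2^{-l}$. Dividing by the sum of these copies gives a partition of unity $(\phi_J)$ on $\mathcal X$.

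Let $\pi_Jg$ be the $L^2(J)$ projection of $g$ onto polynomials of degree at most $\lfloor\nu\rfloor$, viewed as a polynomial on $\mathbb R^d$. Set

$$
P_lg=\sum_J\phi_J\,\pi_Jg,\qquad P_{-1}=0,\qquad Q_l=P_l-P_{l-1}.
$$

By scaling, the kernels of $P_l$ and $Q_l$ vanish when $|x-x'|_\infty>4\cdot2^{-l}$. Their $x$-derivatives of order $|\alpha|\le3$ are at most $C2^{l(d+|\alpha|)}$. Define

$$
T_{r,l}(z,z')=\Pi_r(h,h')\,Q_l(x,x').
$$

**Lemma B.1.** *For $f$ in the RKHS of $k$:*

*(a) $f=\sum_{r,l}T_{r,l}f$ uniformly.*

*(b) $\|T_{r,l}f\|_{(l)}\le Ca\|f\|_k$.*

*(c) For every $z$ and $|\alpha|\le3$, the function $t(z')=2^{-l|\alpha|}\partial_x^\alpha T_{r,l}(z,z')$ satisfies $|t|\le CM$ and $\int t^2\le CM$.*

*Proof.* Part (c) follows from the kernel bounds above.

For $l\ge0$, $P_l$ reproduces polynomials of degree at most $\lfloor\nu\rfloor$. Thus $Q_l$ annihilates them for $l\ge1$. Subtracting the polynomial of Lemma A.1 gives

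$$
\|g-P_lg\|_\infty\le C2^{-l\nu}\|g\|_{k_x},\qquad \|Q_lg\|_{(l)}\le C2^{-l\nu}\|g\|_{k_x}.
$$

For $Q_0$, the second estimate follows from $\|g\|_\infty\le\|g\|_{k_x}$. The first estimate proves (a). By (5) and Cauchy–Schwarz, for each $h$,

$$
\|(\Pi_rf)(h,\cdot)\|_{k_x}\le\sum_{2^r\le m<2^{r+1},\ m\le\eta}\|g_m\|_{k_x}\le C\sqrt{2^r\mu_{2^r}}\,\|f\|_k.
$$

Together with the second estimate, this proves (b). ∎

## C Theoretical Guarantees

### C.1 Bound on the Tracking Error

**Lemma C.1.** *With probability at least $1-\zeta$, for every round $i$, block and admissible window $w$,*

$$
\Big\|\hat F^w-\frac1w\sum_{j=i-w}^{i-1}T_{r,l}f_j\Big\|_{(l)}\le\theta_w.
$$

*Proof.* Fix $i$, the block, $w$, a point $z$ and $|\alpha|\le2$. Let $t$ be as in Lemma B.1(c), and put

$$
S=\sum_{j=i-w}^{i-1}\sum_{b\le B_0}\Big(y_{j,b}\,t(z_{j,b})-\int f_jt\Big).
$$

Let $|\lambda|\le1/M$. In round $j$, condition on the past, $f_j$ and the chosen points, and apply Hoeffding's lemma successively to the noise terms. This bounds the round's contribution to the moment generating function by $\exp(\sum_bY_b)$, where

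$$
Y_b=\lambda\Big(f_j(z_{j,b})t(z_{j,b})-\int f_jt\Big)+\tfrac12\lambda^2\sigma^2t(z_{j,b})^2.
$$

Given the past and $f_j$, the $Y_b$ are independent. Lemma B.1(c) gives $|Y_b|\le C$ and $\mathbb EY_b+\mathbb EY_b^2\le C\lambda^2M$. Thus $\mathbb Ee^{Y_b}\le e^{C\lambda^2M}$. Iterating over rounds yields

$$
\mathbb Ee^{\lambda S}\le e^{C\lambda^2wBM}.
$$

Admissibility and $a\le1$ imply $wB\ge M\Lambda_i$. We may therefore take $\lambda=\pm\sqrt{\Lambda_i/(wBM)}$. Since $B_0\ge B/3$,

$$
\Pr\big\{|S|/(wB_0)>\theta_w/2\big\}\le2e^{-(K_1/6-C)\Lambda_i}.
$$

Apply this to all categories and all $x$ in a grid of mesh $(iB)^{-3}$. Because $M\le iB$, there are at most $\eta(iB)^C$ choices of block, window, derivative and grid point. For large $K_1$, the failure probability in round $i$ is at most $\zeta/(2i^2)$.

By Lemma B.1(c), $S/(wB_0)$ is Lipschitz in $x$ with constant $C2^lM\le C(iB)^2$. Leaving the grid therefore costs at most $C/(iB)\le\theta_w/2$. Summing the failure probabilities over $i$ completes the proof. ∎

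From now on, $K_1$ is absorbed into $C$. Let $e_{i,r,l}$ be $T_{r,l}f_i$ minus its block estimate, and put $\varepsilon_{i,r,l}=\|e_{i,r,l}\|_{(l)}$.

**Lemma C.2.** *On the event of Lemma C.1, $\varepsilon_{i,r,l}\le Ca$ for every round and block. Moreover, for every $I$ and with $V=V_I$,*

$$
\sum_{i\le I}\varepsilon_{i,r,l}\le C\sqrt{\Lambda_I}\,E(2^r,2^l).
$$

*Proof.* Fix a round and a block with an admissible window. By Lemmas B.1(b) and C.1,

$$
\|\hat F^w-T_{r,l}f_i\|_{(l)}\le\theta_w+\Delta_w,\qquad \Delta_w:=Ca\max_{i-w\le j<i}\|f_j-f_i\|_k.
$$

Here $\Delta_w$ is nondecreasing in $w$ and $\theta_w$ is decreasing. We claim that

$$
\varepsilon_{i,r,l}\le9(\theta_w+\Delta_w)\quad\text{for every admissible }w. \tag{6}
$$

Let $w_0$ be the smallest admissible window. If $\Delta_{w_0}>\theta_{w_0}$, the selection rule gives $\varepsilon_{i,r,l}\le5\theta_{w_0}+\Delta_{w_0}\le6\Delta_w$.

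Otherwise, let $w_*$ be the largest admissible window with $\Delta_{w_*}\le\theta_{w_*}$. Each admissible $w'\le w_*$ has error at most $2\theta_{w'}$, so $w_*$ passes the selection test. The selected window is thus at least $w_*$, and $\varepsilon_{i,r,l}\le6\theta_{w_*}$. If $w\le w_*$, then $\theta_{w_*}\le\theta_w$. If $w>w_*$, then $\Delta_w\ge\Delta_{2w_*}>\theta_{w_*}/\sqrt2$. This proves (6).

Admissible windows have $\theta_w+\Delta_w\le Ca$, so $\varepsilon_{i,r,l}\le Ca$. If no window is admissible, Lemma B.1(b) gives the same bound. An inadmissible power of two $w\le i-1$ satisfies $a<\sqrt{M\Lambda_i/(wB)}$. Consequently, for every power of two $w\le i-1$,

$$
\varepsilon_{i,r,l}\le C\sqrt{\frac{M\Lambda_i}{wB}}+Ca\sum_{j=i-w}^{i-1}\|f_{j+1}-f_j\|_k.
$$

Fix a real $W\in[1,I]$. For $i\ge2$, use the largest power of two not exceeding $\min\{W,i-1\}$. Each increment is counted at most $W$ times, so

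$$
\sum_{i\le I}\varepsilon_{i,r,l}\le C\sqrt{\Lambda_I}\Big(a+I\sqrt{\frac M{WB}}+aWV\Big).
$$

Take $W=(I\sqrt{M/B}/(aV))^{2/3}$ clipped to $[1,I]$, with $W=I$ if $V=0$. The bracket is then at most a constant times the second argument of the minimum defining $E$. The bound $\varepsilon_{i,r,l}\le Ca$ gives the first argument. ∎

### C.2 Guarantee for the Soft Trust Regions

**Lemma C.3.** *Let $F:\mathcal X\to\mathbb R$ be continuous. Let $e\in C^2(\mathcal X)$ satisfy $|\nabla e|\le\kappa$ and $\|\nabla^2e\|_{\mathrm{op}}\le\kappa$, where $\kappa>0$. For each of the $N^d\ge1$ anchors $p$, let $x_p$ maximize $F(x)-\kappa|x-p|^2$ over $\mathcal X$. Then*

$$
\max_p\,(F+e)(x_p)\ge\max_{\mathcal X}(F+e)-2d\kappa/N^2.
$$

*Proof.* Let $x^*$ maximize $F+e$, and put $p^*=x^*+\nabla e(x^*)/(2\kappa)$. This point lies in $[-\frac12,\frac32]^d$, so some anchor $p$ has $|p-p^*|\le\sqrt d/N$. Write $s=x_p-x^*$. Optimality of $x_p$ gives

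$$
F(x_p)-F(x^*)\ge\kappa|s|^2+2\kappa\langle s,x^*-p\rangle
=\kappa|s|^2-\langle s,\nabla e(x^*)\rangle+2\kappa\langle s,p^*-p\rangle.
$$

Taylor's theorem gives $e(x_p)-e(x^*)\ge\langle s,\nabla e(x^*)\rangle-\kappa|s|^2/2$. Adding the two inequalities,

$$
(F+e)(x_p)-(F+e)(x^*)\ge\tfrac\kappa2|s|^2-2\kappa|s|\,|p-p^*|\ge-2\kappa|p-p^*|^2.\qquad∎
$$

### C.3 Proof of Theorem 3.1

Work on the event of Lemma C.1, and let $\mathrm{reg}_i$ be the regret of round $i$. We first show that

$$
\mathrm{reg}_i\le C\sum_{r,l}\min\Big\{1,\frac{4^l}{(N_i+1)^2}\Big\}\varepsilon_{i,r,l}+\frac C{i(N_i+1)^2}. \tag{7}
$$

If $N_i=0$, the agent maximizing $\hat f_i$ has regret at most $2\|f_i-\hat f_i\|_\infty$. This gives (7).

If $N_i\ge1$, write $f_i=\hat f_i+e+e'$. Here $e$ sums the block errors with $2^l\le N_i$, and $e'$ sums the rest. The gradient and Hessian of $e$ in $x$ are bounded by

$$
\kappa^*=d\sum_r\sum_{l:\,2^l\le N_i}4^l\varepsilon_{i,r,l}\le C\eta B^2.
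$$

For large $K_2$, the set $\mathcal K_i$ contains some $\kappa\in[\kappa^*,2\kappa^*+1/i]$. Apply Lemma C.3 with this $\kappa$, in a category containing a maximizer of $f_i$. It gives

$$
\mathrm{reg}_i\le2d\kappa/N_i^2+2\|e'\|_\infty,
$$

which implies (7).

Maximality of $N_i$ gives $\eta|\mathcal K_i|(N_i+1)^d\ge B/2$, and $|\mathcal K_i|\le C\Lambda_i$. Hence, for $i\le I$,

$$
\min\{1,4^l/(N_i+1)^2\}\le C\Lambda_I^{2/d}G(2^l).
$$

Summing (7) and using Lemma C.2,

$$
R_{IB}\le C\Lambda_I^{1/2+2/d}\sum_{r,l}E(2^r,2^l)G(2^l)+C\Lambda_I^{1+2/d}G(1).
$$

Let $l_*$ be the least $l$ with $2^{ld}\ge IB$. There are at most $C\Lambda_I^2$ blocks with $l\le l_*$, and each contributes at most $\Psi$ to the sum. For $l\ge l_*$ we have $E=Ia$ and $G=1$, so for each $r$ the terms decrease geometrically with ratio $2^{-\nu}$. The whole sum is thus at most $C\Lambda_I^2\Psi$. Finally, $\Psi\ge E(1,1)G(1)\ge\sqrt{\mu_1}\,G(1)\ge cG(1)$. ∎

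### C.4 Proof of Theorem 3.2

Fix $m$ and $L$, with $M$ and $a$ as in (3).

**A categorical peak.** Define

$$
S(h)=\Big(\frac1{d_h}\sum_{j=1}^{d_h}\mathbf 1[h_j=0]\Big)\cdot\operatorname{Re}\frac1m\sum_{q=1}^m\chi_q(h).
$$

Then $S(0)=1$, $|S(h)|\le1-1/d_h$ for $h\ne0$, and $\int S^2\le1/m$.

The second factor has $k_h$-norm at most $(m\mu_m)^{-1/2}$. In the RKHS of coordinate $j$, multiplication by $\mathbf 1[h_j=0]$ is the map $g\mapsto g(0)\mathbf 1_{\{0\}}$. Its norm is at most $(1-\rho_j)^{-1/2}\le C\sqrt{d_h}$, because $|g(0)|\le\|g\|$ and the kernel matrix dominates $(1-\rho_j)$ times the identity. Tensoring with identity maps preserves this bound. Therefore $\|S\|_{k_h}\le C\sqrt{d_h/(m\mu_m)}$.

**A mixed peak.** Let $\varphi(x)=\exp(-|x|^2/(1-|x|^2))$ for $|x|<1$, and $\varphi(x)=0$ otherwise. This function is smooth and satisfies $0\le\varphi(x)\le(1-|x|^2)_+$. For $z_0=(h_0,x_0)\in\mathcal Z$, put

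$$
F_{z_0}(h,x)=S(h-h_0)\,\varphi\big(L(x-x_0)\big).
$$

Its maximum is $1$, attained at $z_0$. By Fourier scaling, the continuous factor has $k_x$-norm at most $CL^\nu$. Hence, for some constant $C_0\ge1$,

$$
\|F_{z_0}\|_k\le\frac1{a'},\quad a':=\frac a{C_0\sqrt{d_h}},\qquad\text{and}\qquad\int F_{z_0}(z)^2dz_0\le\frac{2^d}M\quad\text{for all }z. \tag{8}
$$

**Regret in one round.** Divide the horizon into $n\le I$ epochs whose lengths differ by at most one. In each epoch, draw an independent uniform $z_0$ and use the objective $AF_{z_0}$, where $0<A\le\min\{a',\sigma/4\}$. The total drift is at most $2(n-1)A/a'$.

Observations are conditionally independent, take the values $\pm\sigma/2$, and have mean equal to the objective. The noise is then bounded by $\sigma$.

Consider a round preceded by $w$ rounds of its epoch. Compare the law of its batch with the null law, in which the current epoch's objective is zero. For $|s|\le1/2$, the relative entropy of a fair sign with respect to a sign of mean $s$ is $-\frac12\log(1-s^2)\le s^2$. By the chain rule and (8), the relative entropy of the null law with respect to the true law, averaged over $z_0$, is at most $2^{d+2}wBA^2/(\sigma^2M)$. Pinsker's inequality bounds the average total variation distance by $1/4$ provided that

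$$
wBA^2/M\le\sigma^22^{-d-5}. \tag{9}
$$

Let $\varrho=\frac12(\eta/(4B))^{1/d}$. Call the round a *hit* if some agent has $h=h_0$ and $|x-x_0|\le\varrho$. Under the null law, the batch is independent of $z_0$, so a hit has probability at most $B(2\varrho)^d/\eta=1/4$. Under (9), its true probability is at most $1/2$.

Without a hit, the regret is at least $A\min\{1/d_h,L^2\varrho^2\}\ge AG(L)/(64d_h)$. Every round satisfying (9) therefore has expected regret at least

$$
AG(L)/(128d_h). \tag{10}
$$

**Choice of parameters.** Let $X$ be one of

$$
a,\qquad aV,\qquad \sqrt{IM/B},\qquad (I^2VaM/B)^{1/3},
$$

and assume $X>0$. Let $c_0$ be a sufficiently small constant.

For $X=a$, take $n=1$ and $A=c_0a'$, and use (10) in the first round. For the other three choices, take

$$
A=c_0a'\min\Big\{1,\frac X{Ia}\Big\},\qquad n=\min\Big\{I,\ 1+\Big\lfloor\frac{Va'}{2A}\Big\rfloor\Big\}.
$$

The drift is at most $V$. If $n=I$, then $w=0$ and (9) holds in every round. This covers $X=aV$. If $n<I$, then $w\le I/n$, and there are two cases:

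- For $X=\sqrt{IM/B}$, the bounds $w\le I$ and $A\le c_0X/I$ give $wBA^2/M\le c_0^2$.
- For $X=(I^2VaM/B)^{1/3}$, the bounds $w\le2IA/(Va')\le2c_0X/(aV)$ and $A\le c_0X/I$ give $wBA^2/M\le2c_0^3$.

So (9) again holds in every round. For all four choices, (10) yields

$$
\mathbb ER_{IB}\ge c\,d_h^{-3/2}\min\{Ia,X\}\,G(L).
$$

One choice has $\min\{Ia,X\}\ge E(m,L)/4$. Take $(m,L)$ attaining $\Psi$, and fix a realization of the epoch centers whose expected regret is at least the average. ∎

### C.5 Proofs of Corollaries 4.1 and 4.2

*Proof of Corollary 4.1.* Direct calculation gives

$$
a^sM^{(1-s)/2}=\sqrt{m\mu_m^s}\;L^{(2\nu+d)(u-s)/2}.
$$

A minimum is at most any weighted geometric mean of its arguments. Since $v\ge1/3$ and $v\ge u$, it follows that

$$
\min\Big\{a,\sqrt{\tfrac M{BI}}\Big\}\le\sqrt{m\mu_m^u}\,(BI)^{-(1-u)/2}, \tag{11}
$$

$$
\min\Big\{a,\big(\tfrac{VaM}{BI}\big)^{1/3}\Big\}\le\sqrt{m\mu_m^v}\,\big(\tfrac V{BI}\big)^{(1-v)/2}. \tag{12}
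$$

Part (a) follows from $m\mu_m^s\le\eta_s$, $a\le1$ and $G\le1$.

For (b), we have $G\equiv1$. Taking $m=L=1$ gives $\Psi\ge c(1+V)$. Since $\sum_{m\le\eta}1/m\le\log(e\eta)$, for each $s$ some $m$ satisfies $m\mu_m^s\ge\eta_s/\log(e\eta)$. It remains to choose $L$ so that (11) or (12) is an equality up to constants for such an $m$:

- For (11), take $L=\lfloor(BI\mu_m)^{1/(2\nu+d)}\rfloor\ge1$. The two arguments of the minimum are then comparable.
- For (12) with $V>0$ and $v=u$, make the same choice with $BI/V$ in place of $BI$.
- For (12) with $v=1/3>u$, take $L=1$. Since $BI\mu_m\ge V$, the second argument attains the minimum, and equality holds.

For (c), at most $D^q$ characters are nontrivial in fewer than $q$ coordinates. View the weights $\mu_m$ as a product probability distribution. By a union bound, the remaining characters have total weight at most

$$
\frac{\big(\sum_j(n_j-1)\beta_j\big)^q}{q!}\le\frac{\ell_+^q}{q!}.
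$$

Thus $m>2D^q$ implies $m\mu_m\le2\ell_+^q/q!$, and for these $m$ we use $E\le Ia$. For the other $m$, use $m\mu_m^s\le2D^q$ in (11) and (12). ∎

*Proof of Corollary 4.2.* Since $V\ge1$, the left side of (11) is at most the left side of (12). The quantities $m$, $\mu_m$ and $\eta$ are now of constant order. Allowing real $L\ge1$ changes only constants, so

$$
\frac\Psi I\asymp\delta B^{-\min\{\nu,2\}/d}+\max_{L\ge1}\psi(L),
$$

where

$$
\psi(L)=\min\{1,L^2B^{-2/d}\}\,\min\big\{L^{-\nu},(\delta L^{d-\nu}/B)^{1/3}\big\}.
$$

The function $\psi$ is a piecewise power with breakpoints $L_0=B^{1/d}$ and $L_*=(B/\delta)^{1/(2\nu+d)}$.

If $B\le\delta^{-d/(2\nu)}$, then $L_0\le L_*$. The successive exponents of $\psi$ are $(d+6-\nu)/3$, $(d-\nu)/3$ and $-\nu$. In the three stated cases, the maximum is at $L_*$, $L_0$ and $1$, respectively. The additive term is dominated because $\psi(L_*)\ge\sqrt\delta\ge\delta$.

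Otherwise $L_*\le L_0$, and the exponents are $(d+6-\nu)/3$, $2-\nu$ and $-\nu$. In the three stated cases, the maximum is at $L_0$, $L_*$ and $1$, respectively. Evaluating $\psi$ at these points gives the formulas. ∎
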